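\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cG}{\mathcal G}
\newcommand{\tO}{\tilde{\mathcal O}}
\newcommand{\KL}[1]{H_{\pi}(#1)}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\Vote}{\textsf{Vote}}

\title{Federated Sampling under Isoperimetry\\ at the Speed of Compressed Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Bayesian federated learning, a server and $n$ devices must sample from $\pi\propto\exp(-F)$ on $\R^d$ with few and short messages, where $F$ is the average of the devices' losses. Suppose that the losses are $L$-smooth, that $\pi$ satisfies a log Sobolev inequality with constant $\mu=L/\kappa$, and that uploads are compressed by a factor $1+\omega$. Sun, Salim and Richt\'arik showed that Langevin-MARINA reaches error $\varepsilon$ in Kullback-Leibler divergence in $\tO((1+\omega)(1+\omega/n)\kappa^2d/\varepsilon)$ iterations. We give an algorithm that needs $\tO(\omega+\kappa+\kappa\omega/\sqrt n)$ iterations, given shared randomness and a starting point with optimality gap $\tO(d)$. Up to logarithms, this is the rate at which MARINA \emph{minimizes} a function under the Lojasiewicz condition. If the local Hessians are within $\delta$ of their average, the algorithm runs in $\tO(\kappa)$ rounds, during which a device uploads only $\tO(d+\kappa d/n+d\delta/(\mu\sqrt n))$ bits in all. Every cost, including the number of gradient evaluations, is polylogarithmic in $1/\varepsilon$.
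\end{abstract}

\section{Introduction}

In federated learning the data stay on the devices that collected them, and a server coordinates the training. The links are slow, above all from the devices to the server. An algorithm is therefore judged by how many rounds it takes and by how much each device uploads. For the minimization of a nonconvex loss $F$, MARINA~\cite{marina} does well on both counts: with $n$ devices, the messages can be shortened by a factor $\sqrt n$ without affecting the leading term in the number of rounds.

To quantify uncertainty one needs samples from the posterior $\pi\propto\exp(-F)$. Sun, Salim and Richt\'arik~\cite{ssr} added Gaussian noise to MARINA and proved that the resulting method, Langevin-MARINA, converges under the log Sobolev inequality (LSI). Their bound is much weaker than the one for MARINA. Discretization and compression each create a bias, and both biases are controlled by shrinking the step size. The number of iterations is then linear in $d/\varepsilon$, and compression does not reduce the bound on the total upload.

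We close this gap. In our algorithm the compression errors are Gaussian, and they add up to the Brownian motion that drives the Langevin diffusion. The discretization error is removed by compressing differences of gradients, as MARINA does, between successive Picard approximations of a whole piece of trajectory.

\subsection{Related Work}

Federated samplers for strongly convex $F$ are studied in~\cite{qlsd,fald,afhmc}. The most recent of these takes $\tO((d/\varepsilon^2)^{1/3})$ uncompressed rounds in Wasserstein distance when the data are heterogeneous. Under LSI, the closest papers are~\cite{ssr} and its error feedback counterpart~\cite{elf}.

Stronger baselines come from running recent centralized samplers at the server, with the devices uploading every gradient that is queried. The parallel method of Anari, Chewi and Vuong~\cite{acv} takes $\tO(\kappa)$ rounds, with polynomially many gradients in each. Guo et al.~\cite{guo}, building on~\cite{openai}, need $C_\nu\kappa(d+\kappa+1/\varepsilon)^\nu$ gradients for any fixed $\nu>0$. Chen, Chewi, Daskalakis and Rakhlin~\cite{ccdr2} sample from finite sums with $\tO(n+\kappa\sqrt{nd}+\kappa n^{2/3}d^{1/3})$ component gradients. Table~\ref{tab} lists the resulting costs. We match the smallest number of rounds up to logarithms. At the same time, the leading term of our upload is smaller by a factor of at least $\sqrt n$ than with~\cite{acv,guo}, and of at least $\sqrt d$ than with~\cite{ccdr2}.

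\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Paper & Criterion & Rounds & Total upload per device\\
\midrule
\cite{ssr} & KL & $(1+\omega)(1+\omega/n)\kappa^2d/\varepsilon$ & $(1+\omega/n)\kappa^2d^2/\varepsilon$\\
\cite{elf} & KL & $(1+\omega)^2\kappa^2d/\varepsilon$ & $(1+\omega)\kappa^2d^2/\varepsilon$\\
\cite{acv} & KL & $\kappa$ & $\kappa d\cdot\mathrm{poly}(\kappa,d,1/\varepsilon)$\\
\cite{guo} & TV & $\kappa(d+\kappa+1/\varepsilon)^\nu$ & $\kappa d(d+\kappa+1/\varepsilon)^\nu$\\
\cite{ccdr2}, $n\le d$ & TV & $\kappa\sqrt{nd}$ & $d+\kappa d\sqrt{d/n}$\\
\textbf{This paper} & KL & $\kappa$ & $d+\kappa d/n+(\delta/L)\,\kappa d/\sqrt n$\\
\bottomrule
\end{tabular}
\caption{Cost of accuracy $\varepsilon$ under LSI, up to logarithms, for $L$-smooth local losses and an initial gap $\tO(d)$. The heterogeneity satisfies $\delta\le2L$. The last row counts bits and uses shared randomness; the other rows count real numbers.}
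\label{tab}
\end{table}

We borrow several ideas. Hegazy et al.~\cite{hegazy} use an exactly Gaussian compression error as the noise of a Langevin step, and Liu and Simeone~\cite{liu} use the noise of a wireless link in the same way. Sending the index of a shared candidate is a standard tool of channel simulation~\cite{harsha}, and so is the splitting of a Gaussian into many weak summands~\cite{flamich}. Our acceptance test is a distributed form of first-order rejection sampling~\cite{ccdr1,ccdr2}. Picard iteration is used for parallel sampling in~\cite{shenlee,acv}, and has a multilevel version in numerical analysis~\cite{mlp}. Our control variate is that of SCAFFOLD~\cite{scaffold}. The new ingredient is a division of the Brownian motion among the Picard iterations, scale by scale, that lets every iteration absorb its own compression error.

\subsection{Contributions}

\begin{itemize}
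\item We propose Picard-MARINA, a federated sampler that follows the Langevin diffusion for a time of order $1/L$ in logarithmically many rounds. Apart from occasional refreshes, the devices send only one-bit votes.
\item Under LSI, we bound its rounds, uploads, broadcasts and gradient evaluations simultaneously (Theorem~\ref{thm}). The guarantees hold in KL divergence, Total Variation distance and 2-Wasserstein distance.
\item At every compression level, its iteration complexity is that of MARINA in optimization, up to logarithms (Corollary~\ref{cor:band}). The bound improves when the local losses are similar: the term of order $1/\sqrt n$ depends on $\delta$ and not on $L$.
\end{itemize}

\subsection{Paper organization}

Section~\ref{sec:prelim} states the problem and the assumptions. Section~\ref{sec:fl} describes the communication model, the compression scheme and the estimators. Section~\ref{sec:main} contains the algorithm and the main results, and Section~\ref{sec:ccl} discusses their limits. All proofs are in the Appendix.

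\section{Preliminaries}\label{sec:prelim}

\subsection{Mathematical problem}

Device $i\in\{1,\dots,n\}$ can evaluate the gradient of a loss $F_i:\R^d\to\R$. The target is
\[
\pi\propto\exp(-F),\qquad F=\frac1n\sum_{i=1}^nF_i .
\]
We use the average because the estimators of~\cite{ssr} do. A function is $L$-smooth if its gradient is $L$-Lipschitz. No convexity is assumed.

\begin{assumption}[Smoothness]\label{as:smooth}
$F$ is $L$-smooth, and $F_i-F$ is $\delta_i$-smooth for each $i$.
\end{assumption}

We write $\delta=\frac1n\sum_i\delta_i$ and $\varrho=\delta/L$. If $F_i$ is $L_i$-smooth, as in~\cite{ssr}, one may take $\delta_i=L+L_i$, so no similarity between devices is required. We are given a point $\bar x$ and a number $\Delta$ with $F(\bar x)-F^*\le\Delta$, where $F^*=\inf F$.

\subsection{Sampling and isoperimetry}

For a probability measure $\sigma$, let $\KL{\sigma}=\int\log(\sigma/\pi)\,d\sigma$ be its Kullback-Leibler (KL) divergence from $\pi$, and let $J_\pi(\sigma)=\int\norm{\nabla\log(\sigma/\pi)}^2d\sigma$ be its relative Fisher information.

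\begin{assumption}[LSI]\label{as:lsi}
For every $\sigma$, $\KL{\sigma}\le\frac1{2\mu}J_\pi(\sigma)$.
\end{assumption}

The condition number is $\kappa=L/\mu\ge1$. The Langevin diffusion
\begin{equation}\label{eq:sde}
dX_t=-\nabla F(X_t)\,dt+\sqrt2\,dB_t
\end{equation}
is reversible with respect to $\pi$. We use three standard consequences of LSI~\cite{bgl}. Along~\eqref{eq:sde}, the KL divergence contracts by a factor $e^{-2\mu t}$. Talagrand's inequality $W_2^2(\sigma,\pi)\le\frac2\mu\KL{\sigma}$ holds. Finally, if $m_\pi$ is the mean of $\pi$, then
\begin{equation}\label{eq:herbst}
\E_\pi e^{\inner{u}{x-m_\pi}}\le e^{\norm u^2/(2\mu)}\qquad\text{for all }u\in\R^d,
\end{equation}
and in particular the covariance of $\pi$ is at most $I/\mu$.

The symbol $\tO$ hides powers of the logarithm of $2nd\kappa(1+\Delta)(1+\varrho)/\varepsilon$. The letter $C$ denotes absolute constants, and $\clip_a$ is the projection onto the centered ball of radius $a$.

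\paragraph{Units.} The algorithms, the propositions and the proofs use the losses $F_i(\cdot/(2\sqrt L))$ in place of $F_i$. In these units
\begin{equation}\label{eq:units}
L=\tfrac14,\qquad\mu=\tfrac1{4\kappa},\qquad\delta=\tfrac\varrho4 .
\end{equation}
The rescaling changes neither $\kappa,\varrho,\Delta$ nor the KL divergence.

\section{Federated learning}\label{sec:fl}

\subsection{Communication model and Langevin-MARINA}

In one round, each device uploads a string of bits, and the server then broadcasts one string to all devices. All parties know the constants above and can read a shared source of randomness that is independent of the data. A common seed of this kind is suggested in the conclusion of~\cite{ssr}. Local arithmetic is exact.

Langevin-MARINA iterates $x_{k+1}=x_k-hg_k+\sqrt{2h}Z_{k+1}$. With probability $p$, the estimator $g_{k+1}$ is recomputed from full gradients. Otherwise it is updated with compressed versions of $\nabla F_i(x_{k+1})-\nabla F_i(x_k)$. By~\cite[Theorem~1]{ssr}, the KL error is at most $\varepsilon$ after
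\begin{equation}\label{eq:old}
K=\tO\left(\frac{\kappa^2(1+\alpha)d}{p\,\varepsilon}\right)
\end{equation}
iterations, where $\alpha$ measures the variance of the compression. If the $F_i$ are $L$-smooth and the compressor keeps $d/(1+\omega)$ random coordinates, then $\alpha=\omega/n$ and one takes $p=1/(1+\omega)$.

\subsection{Compression with Gaussian error}

Let $E$ be a Euclidean space. Suppose that device $i$ can draw independent copies of a random vector $G_i\in E$ with $\norm{G_i}\le a_i$, where the numbers $a_i>0$ are known to all. Put
\[
a=\frac1n\sum_ia_i,\qquad v=\frac1n\sum_i\E G_i,\qquad N=\lceil4\Lambda a^2\rceil ,
\]
where the integer $\Lambda\ge1$ sets the accuracy. Algorithm~\ref{alg:vote} gives the server an approximate sample from $\cN(v,I)$.

\begin{algorithm}[ht]
\caption{\Vote}\label{alg:vote}
\begin{algorithmic}[1]
\For{$j=1,\dots,N$ and $r=1,\dots,8\Lambda$ in parallel}
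\State All parties read a fresh candidate $Z_{jr}\sim\cN(0,I_E)$ from the shared source
\State The shared source assigns to each device $i$ a $\mathrm{Poisson}(2a_i/(na))$ number of votes
\State For each vote, device $i$ draws a fresh $G_i$ and sets $W=\frac{a}{a_i\sqrt N}\inner{G_i}{Z_{jr}}$
\State The vote is an uploaded bit, equal to $1$ with probability $(1+\clip_1W)/2$
\State The server accepts $Z_{jr}$ if none of its votes is $0$
\EndFor
\State Let $r(j)$ be the first accepted index $r$, or $1$ if there is none
\State \textbf{Return:} $Y=N^{-1/2}\sum_{j}Z_{j,r(j)}$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:vote}
\Vote{} takes one round. The numbers of bits uploaded by the devices are independent Poisson variables with means $16\Lambda Na_i/(na)$. The server can make $Y$ known to all by broadcasting $N\lceil\log_2(8\Lambda)\rceil$ bits. Moreover,
\[
\norm{\mathrm{Law}(Y)-\cN(v,I)}_{TV}\le7Ne^{-\Lambda}.
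\]
\end{proposition}

None of these bounds involves the dimension of $E$. This is what allows us to compress trajectories.

\subsection{Multiscale MARINA estimators}\label{sec:window}

We now describe a \emph{window}: starting from a point $x$ known to all, it approximates~\eqref{eq:sde} on $[0,1]$. Its parameters are a number $D\ge d$ and integers $M,\tau\ge1$.

Consider the orthonormal Haar system on $[0,1)$. The constant function has level $0$, and the wavelets supported on intervals of length $2^{1-\ell}$ have level $\ell\ge1$. Write $\ell(\psi)$ for the level of $\psi$, and $S_\psi(t)=\int_0^t\psi$. Then
\begin{equation}\label{eq:haar}
|\psi|\le2^{\ell(\psi)/2},\qquad|S_\psi|\le2^{-\ell(\psi)/2}.
\end{equation}
At any time $t$, each level contains at most one $\psi$ with $\psi(t)\ne0$ and at most one with $S_\psi(t)\neq0$. The set $\Psi_m$ of the $2^m$ functions of level at most $m$ is a basis of the step functions on the grid of mesh $2^{-m}$. A vector $y\in E_m:=(\R^d)^{\Psi_m}$ encodes the path
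\[
(A_my)_t=\sum_{\psi\in\Psi_m}2^{(\ell(\psi)-m)/2}\,y_\psi\,S_\psi(t).
\]
A window consists of $M$ \emph{sweeps}, numbered $m=0,\dots,M-1$. Sweep $m$ calls \Vote{} in $E_m$, makes the result $Y^m$ known to all, and sets
\begin{equation}\label{eq:sweep}
X^{m+1}=X^m+A_mY^m,\qquad\text{with }X^0\equiv x .
\end{equation}
The output of the window is $X^M_1$. We write $U^m_t$ for the value of $X^m$ at time $2^{-m}\lfloor2^mt\rfloor$. It remains to choose the vectors $G_i$.

\subsubsection{First sweep}

Device $i$ stores a control variate $h_i$, and all parties store a vector $\bar h$ that is meant to be the average of the $h_i$. Sweep $0$ uses
\begin{equation}\label{eq:first}
G_i=-\clip_{a_i^0}\big(\nabla F_i(x)-h_i+\bar h\big),\qquad a_i^0=4\sqrt D+8\delta_i\sqrt{\tau D}.
\end{equation}
The server rounds the result of \Vote{} to the nearest point of $2^{-M}\mathbb Z^d\cap[-8\sqrt D,8\sqrt D]^d$ and broadcasts this point as $Y^0$.

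\subsubsection{Later sweeps}

For $m\ge1$, device $i$ draws $t$ uniformly from $[0,1)$ and computes the gradient difference $g_i^m(t)=\nabla F_i(U^m_t)-\nabla F_i(U^{m-1}_t)$. It uses
\begin{equation}\label{eq:later}
G_i=-\clip_{a_i^m}\Big[\big(2^{(m-\ell(\psi))/2}\psi(t)\,g_i^m(t)\big)_{\psi\in\Psi_m}\Big],\qquad a_i^m=C_1(m+1)^3(1+\delta_i)\sqrt D .
\end{equation}
The server broadcasts the indices $r(j)$, which determine $Y^m$.

\medskip
Call a window \emph{ideal} if each call to \Vote{} is replaced by an exact draw from $\cN(v,I)$.

\begin{proposition}\label{prop:window}
For a suitable absolute constant $C_1$, the following holds. Run an ideal window from any $x,h_1,\dots,h_n,\bar h$. On an extension of the probability space, there are a solution $X$ of~\eqref{eq:sde} with $X_0=x$ and an event $\cG$ with $\Prob(\cG)\ge1-2e^{-3D}$ such that, if
\begin{equation}\label{eq:hyp}
\bar h=\frac1n\sum_ih_i,\qquad\norm{\nabla F(x)}\le3\sqrt D,\qquad\norm{\nabla F_i(x)-h_i+\bar h}\le a_i^0\ \text{ for all }i,
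\end{equation}
then on $\cG$
\[
\norm{X^M_1-X_1}\le\zeta:=C_1(M+1)^22^{-M/2}\sqrt D .
\]
\end{proposition}

The weights in $A_m$ serve two purposes. Sweep $m$ adds variance $2^{\ell-m}$ to each coefficient of level $\ell\le m$, and these variances sum to $2$ over $m$, as~\eqref{eq:sde} requires. Also, the noise of sweep $m$ moves the path by about $2^{-m/2}\sqrt D$. The next gradient difference is of that order, so the bounds $a_i^m$ grow only polynomially in $m$.

\begin{remark}
The space $E_m$ is huge, but a vote reads only $m+1$ blocks of its candidate. Likewise, evaluating $X^m$ at one time reads at most $m$ blocks of each selected candidate. With random access to the shared source, the arithmetic cost is therefore polylogarithmic in $1/\varepsilon$ for the parameters below.
\end{remark}

\section{Picard-MARINA}\label{sec:main}

Picard-MARINA (Algorithm~\ref{alg:main}) chains $T$ windows and refreshes the control variates every $\tau$ windows. Given $\varepsilon\in(0,1]$ and a large absolute constant $C_0$, we set
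\begin{equation}\label{eq:param}
\begin{gathered}
\Theta=\frac{2d\kappa(1+\Delta)(1+\varrho)}{\varepsilon},\qquad\Lambda=\lceil C_0\log\Theta\rceil,\qquad D=2\Delta+d\log(2e\kappa)+\Lambda,\qquad M=3\Lambda,\\
T=\lceil4\kappa\Lambda\rceil,\qquad\tau=\min\Big\{T,\Big\lceil\tfrac1\delta\sqrt{nd/D}\Big\rceil\Big\},\qquad q=\lceil4n\sqrt D\rceil,\qquad R=22\sqrt{\kappa D},
\end{gathered}
\end{equation}
with $\tau=T$ if $\delta=0$. Note that $D=\tO(d+\Delta)$.

\begin{algorithm}[ht]
\caption{Picard-MARINA, in the units~\eqref{eq:units}}\label{alg:main}
\begin{algorithmic}[1]
\State All parties read $x_0\sim\rho_0:=\cN(\bar x,2I)$ from the shared source
\For{$k=0,1,\dots,T-1$}
\If{$\tau$ divides $k$}
\State Device $i$ rounds $\nabla F_i(x_k)$ to the nearest $h_i\in\mathbb Z^d$ and uploads $h_i$ modulo $2q+1$
\State The server broadcasts the representative of $\sum_ih_i$ modulo $2q+1$ in $[-q,q]^d$
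\State All parties divide it by $n$ to obtain $\bar h$
\EndIf
\State Run the window \eqref{eq:sweep}--\eqref{eq:later} from $x_k$, and let $x_{k+1}$ be its output
\EndFor
\State \textbf{Return:} $\hat x=\bar x+\clip_R(x_T-\bar x)+\sqrt{\varepsilon/(2d)}\,Z$, with a fresh $Z\sim\cN(0,I)$
\end{algorithmic}
\end{algorithm}

The refresh adds integers modulo $2q+1$, as in secure aggregation~\cite{bonawitz}. For this reason we need no bound on the individual gradients.

\begin{theorem}\label{thm}
Under Assumptions~\ref{as:smooth} and~\ref{as:lsi}, the law $\hat\rho$ of the output of Picard-MARINA satisfies
\[
\KL{\hat\rho}\le\varepsilon .
\]
The algorithm takes $\mathcal O(\kappa\log^2\Theta)$ rounds, and each broadcast has $\tO((1+\varrho)^2D)$ bits. In expectation, all the devices together evaluate $\tO(\kappa n+\kappa(1+\varrho)^2D)$ local gradients and upload
\[
\tO\Big(nd+\kappa(1+\varrho)^2D+\frac\delta\mu\sqrt{ndD}\Big)\quad\text{bits}.
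\]
In particular, if $\Delta=\tO(d)$ and $\delta\le\sqrt n\,L$, the mean upload per device is
\begin{equation}\label{eq:perdevice}
\tO\Big(d+\frac{Ld}{\mu n}+\frac{\delta d}{\mu\sqrt n}\Big)\quad\text{bits}.
\end{equation}
\end{theorem}

The condition $\delta\le\sqrt nL$ can always be met by replacing $L$ with $L+\delta/\sqrt n$. Since $\varepsilon$ enters only through logarithms, the inequalities of Pinsker and Talagrand give the other two criteria at no further cost.

\begin{corollary}
Running Picard-MARINA with accuracy $\varepsilon^2$ gives $\norm{\hat\rho-\pi}_{TV}\le\varepsilon$. Running it with accuracy $\min\{1,\mu\varepsilon^2/2\}$ gives $W_2(\hat\rho,\pi)\le\varepsilon$. Only the logarithmic factors in Theorem~\ref{thm} change.
\end{corollary}

To compare with~\eqref{eq:old}, we cap the length of the uploads and spread longer messages over several iterations.

\begin{corollary}\label{cor:band}
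Suppose in addition that $\delta_i=\delta$ for all $i$ and that $\Delta=\tO(d)$. Let $\omega\ge0$, and allow each device at most $\lceil d/(1+\omega)\rceil$ bits per iteration. Then $\KL{\hat\rho}\le\varepsilon$ is reached in an expected number of iterations
\[
K=\tO\Big(\kappa+(1+\omega)\Big(1+\frac\kappa n+\frac{\delta}{\mu\sqrt n}\Big)\Big).
\]
If every $F_i$ is $L$-smooth, one may take $\delta=2L$. With $p=1/(1+\omega)$ and $\alpha=\omega/n$, this gives
\begin{equation}\label{eq:new}
K=\tO\Big(\omega+\kappa+\frac{\kappa\omega}{\sqrt n}\Big)=\tO\Big(\frac1p+\kappa\Big(1+\sqrt{\frac\alpha p}\Big)\Big).
\end{equation}
\end{corollary}

Between~\eqref{eq:old} and~\eqref{eq:new}, the factor $d/\varepsilon$ disappears, $\kappa^2$ becomes $\kappa$, and its coefficient $(1+\alpha)/p$ becomes $1+\sqrt{\alpha/p}$. Up to logarithms, \eqref{eq:new} is the bound of~\cite{marina} for minimization under the Lojasiewicz condition. Similarly, \eqref{eq:perdevice} has the form obtained in optimization with permutation compressors~\cite{permk}, with $\delta$ in the role of the Hessian variance. For $L$-smooth $F_i$ and $\Delta=\tO(d)$, a device evaluates $\tO(\kappa(1+d/n))$ gradients, and a broadcast has $\tO(d)$ bits.

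\begin{remark}\label{rk:start}
The bound~\eqref{eq:old} depends on the initialization only through a logarithm, whereas our message lengths depend polynomially on $\Delta$. From any starting point, however, $\tO(\kappa)$ gradient steps with $\tO(d)$-bit messages reduce the gap to $7\kappa d$. For $L$-smooth $F_i$ this gives $K=\tO((1+\omega)(\kappa+\kappa^2/n))$ for arbitrary $\Delta$. Up to logarithms, this is still below~\eqref{eq:old} by a factor of at least $d/\varepsilon$.
\end{remark}

\section{Conclusion}\label{sec:ccl}

Under LSI, federated sampling can be done with the rounds and uploads that MARINA spends on optimization, up to logarithms. The compression error causes no loss of accuracy because it supplies the noise that the sampler needs.

The result has limits. It uses shared randomness and exact local gradients, so it does not cover the online setting of~\cite{ssr}. The full optimization rate is obtained from an initial gap $\tO(d)$. Every device must still receive about $d$ bits per round, and we prove no lower bound. It would be interesting to know whether the download of a device can also decrease with $n$.

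\appendix
\section{Proofs}

We work in the units~\eqref{eq:units}. Call a random vector $V\in\R^d$ \emph{$s^2$-subgaussian} if $\E e^{\inner uV}\le e^{s^2\norm u^2/2}$ for all $u$. Such a vector satisfies $\E\norm V^2\le s^2d$. Averaging the definition over $u\sim\cN(0,I/(2s^2))$ gives $\E e^{\norm V^2/(4s^2)}\le2^{d/2}$, and therefore
\begin{equation}\label{eq:tail}
\Prob\big(\norm V>4s\sqrt r\big)\le e^{-3r}\qquad\text{for all }r\ge d .
\end{equation}

\subsection{Proof of Proposition~\ref{prop:vote}}

No vote depends on another vote, and the server knows how many each device casts. The claims about rounds and bits follow.

Fix a candidate $Z$. Let $W$ be the statistic of a vote cast by a random device, chosen with probabilities $a_i/(na)$. Put $u=v/\sqrt N$ and $w(Z)=\E[\clip_1W\mid Z]$. Then $\E[W\mid Z]=\inner uZ$.

Given $Z$, the number of votes equal to $0$ is Poisson with mean $1-w(Z)$. Hence $Z$ is accepted with probability $e^{w(Z)-1}\ge e^{-2}$. All $8\Lambda$ candidates of one summand are rejected with probability at most $(1-e^{-2})^{8\Lambda}\le e^{-\Lambda}$. Otherwise, the selected candidate has density proportional to $e^{w}$ with respect to $\cN(0,I)$.

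The law $\cN(u,I)$ has density proportional to $e^{\inner u\cdot}$, with normalizing constant at least $1$. The TV distance between these two laws is thus at most
\[
\E\big|e^{w(Z)}-e^{\inner uZ}\big|\le\norm{w(Z)-\inner uZ}_{L^2}\,\norm{e+e^{\inner uZ}}_{L^2}\le\norm{(|W|-1)_+}_{L^2}\,\big(e+e^{\norm u^2}\big).
\]
Here we used $w\le1$, the Cauchy--Schwarz inequality and Jensen's inequality.

Let $\gamma^2=1/(4\Lambda)$. Then $\norm u^2\le a^2/N\le\gamma^2$. Given the device and its vector $G_i$, the variable $W$ is a centered Gaussian of variance at most $\gamma^2$. Consequently
\[
\E(|W|-1)_+^2\le\int_0^\infty4r\,e^{-(1+r)^2/(2\gamma^2)}dr\le4\gamma^2e^{-1/(2\gamma^2)}\le e^{-2\Lambda}.
\]
Each $Z_{j,r(j)}$ is therefore within $(1+2e)e^{-\Lambda}\le7e^{-\Lambda}$ of $\cN(u,I)$ in TV distance. These $N$ vectors are independent, and the normalized sum of $N$ independent $\cN(u,I)$ vectors has law $\cN(v,I)$. \qed

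\subsection{Proof of Proposition~\ref{prop:window}}

In this proof the constants $C$ and $C_2$ do not depend on $C_1$, and $\norm\cdot_\infty$ is the supremum over time. Put $\eta_m=(m+1)^22^{-m/2}\sqrt D$. Then
\begin{equation}\label{eq:eta}
\eta_m\le\sqrt2\,\eta_{m+1},\qquad\sum_{j\ge m}\eta_j\le C\eta_m .
\end{equation}

\paragraph{The Brownian motion.} In sweep $j$, the ideal call returns $v^j+\xi^j$. Here $v^j$ is a function of the earlier results, and the $\xi^j\in E_j$ are independent standard Gaussian vectors. Adjoin independent standard Gaussian vectors $\xi^j\in E_j$ for $j\ge M$. Since $\sum_{j\ge\ell}2^{\ell-j-1}=1$, the vectors
\[
\xi_\psi=\sum_{j\ge\ell(\psi)}2^{(\ell(\psi)-j-1)/2}\,\xi^j_\psi
\]
are independent standard Gaussians in $\R^d$. By L\'evy's construction, $B=\sum_\psi\xi_\psi S_\psi$ is a Brownian motion. Let $X$ be the solution of~\eqref{eq:sde} driven by $B$ with $X_0=x$.

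Let $\cG$ be the event that $\norm{\xi^j_\psi}\le4(j+1)\sqrt D$ for all $j\ge0$ and $\psi\in\Psi_j$. By~\eqref{eq:tail} with $r=D+j$,
\[
\Prob(\cG^c)\le\sum_{j\ge0}2^je^{-3(D+j)}\le2e^{-3D}.
\]
From now on we work on $\cG$ and assume~\eqref{eq:hyp}. The rest of the argument is pathwise, so it does not matter that the sweeps are not adapted to $B$.

\paragraph{Regularity of $X$.} Summing~\eqref{eq:haar} over the levels gives
\begin{equation}\label{eq:noise}
\norm{A_j\xi^j}_\infty\le4\eta_j,\qquad\mathrm{Lip}(A_j\xi^j)\le8(j+1)2^{j/2}\sqrt D .
\end{equation}
The same bounds show that the double series over $j$ and $\psi$ converges absolutely, so $\sqrt2B=\sum_jA_j\xi^j$.

From~\eqref{eq:sde} we get $\norm{X-x}_\infty\le3\sqrt D+\frac14\norm{X-x}_\infty+C\sqrt D$. Hence $\norm{X-x}_\infty$ and $\norm{\nabla F(X)}_\infty$ are at most $C\sqrt D$. For $|t-s|\le2^{-m}$, use the second bound of~\eqref{eq:noise} for $j\le m$ and the first for $j>m$. This gives
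\begin{equation}\label{eq:modulus}
\norm{X_t-X_s}\le C2^{-m}\sqrt D+2^{-m}\sum_{j\le m}8(j+1)2^{j/2}\sqrt D+8\sum_{j>m}\eta_j\le C\eta_m .
\end{equation}

\paragraph{Telescoping.} Say that a sweep is \emph{unclipped} if the clipping in~\eqref{eq:first} or~\eqref{eq:later} has no effect, for every device and every $t$. By~\eqref{eq:hyp}, sweep $0$ is unclipped and $v^0=-\nabla F(x)$. Since $\norm{v^0+\xi^0}\le7\sqrt D$, the rounding gives $Y^0=v^0+\xi^0+e_0$ with $\norm{e_0}\le2^{-M}\sqrt d$. In particular $\norm{e_0}\le\eta_m$ for $m\le M$.

Suppose that sweep $j\ge1$ is unclipped, and let $g^j=\nabla F(U^j)-\nabla F(U^{j-1})$. Then $v^j_\psi=-2^{(j-\ell(\psi))/2}\int_0^1\psi g^j$. Because $g^j$ is a step function on the grid of mesh $2^{-j}$, it equals its expansion in $\Psi_j$. Thus $(A_jv^j)_t=-\int_0^tg^j$. If sweeps $0,\dots,m$ are all unclipped, summing~\eqref{eq:sweep} yields
\begin{equation}\label{eq:telescope}
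X^{m+1}_t=x-\int_0^t\nabla F(U^m_s)\,ds+\sum_{j\le m}(A_j\xi^j)_t+t\,e_0 .
\end{equation}

\paragraph{Contraction.} Let $u_m=\max\{\norm{X^m-X}_\infty,\norm{U^m-X}_\infty\}$. Subtract the integral form of~\eqref{eq:sde} from~\eqref{eq:telescope}, and use \eqref{eq:eta}--\eqref{eq:modulus}. We obtain an absolute constant $C_2$ such that $u_0\le C_2\eta_0$ and
\begin{equation}\label{eq:rec}
u_{m+1}\le\tfrac14u_m+C_2\eta_{m+1}\qquad\text{whenever sweeps }0,\dots,m\text{ are unclipped}.
\end{equation}
Set $C_1=5C_2$. Assume, for some $m<M$, that sweeps $0,\dots,m$ are unclipped and $u_m\le2C_2\eta_m$. This is true for $m=0$. By~\eqref{eq:eta} and~\eqref{eq:rec},
\[
u_{m+1}\le\big(\tfrac{\sqrt2}2+1\big)C_2\eta_{m+1}\le2C_2\eta_{m+1},\qquad\norm{U^{m+1}-U^m}_\infty\le u_m+u_{m+1}\le C_1\eta_{m+1}.
\]
Each $F_i$ is $(\frac14+\delta_i)$-smooth. In sweep $m+1$, the vector to be clipped has at most $m+2$ nonzero blocks, each of norm at most $2^{(m+1)/2}\norm{g_i^{m+1}(t)}$. Its norm is therefore at most
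\[
\sqrt{m+2}\;2^{(m+1)/2}\big(\tfrac14+\delta_i\big)C_1\eta_{m+1}\le a_i^{m+1}.
\]
So sweep $m+1$, if there is one, is unclipped. By induction, $u_M\le2C_2\eta_M\le\zeta$. \qed

\subsection{Proof of Theorem~\ref{thm}: accuracy}

We need three lemmas. The first collects known facts, with their short proofs. Part (a) appears in~\cite{negrea}, part (b) is the forward-backward argument of~\cite{lz}, and part (c) is a coupling by change of measure~\cite{atw}. Let $P$ be the transition kernel of~\eqref{eq:sde} over one unit of time.

\begin{lemma}\label{lem:diff}
(a) Under $\pi$, the vector $\nabla F(x)$ is $\frac14$-subgaussian.
(b) If $X_0\sim\pi$, then $X_t-X_0$ is $2t$-subgaussian for every $t>0$.
(c) For all $x,y$, $\norm{P(x,\cdot)-P(y,\cdot)}_{TV}\le\norm{x-y}$.
\end{lemma}

\begin{proof}
(a) By translation invariance and smoothness, $1=\E_\pi e^{F(x)-F(x-u)}\ge\E_\pi e^{\inner u{\nabla F(x)}-\norm u^2/8}$.

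(b) Let $V_\pm=\pm(X_t-X_0)+\int_0^t\nabla F(X_s)ds$. Then $V_+=\sqrt2B_t$. By reversibility, $V_-$ has the same law. Apply the Cauchy--Schwarz inequality to $X_t-X_0=(V_+-V_-)/2$.

(c) Let $X$ start at $x$. The process $X'_t=X_t+(1-t)(y-x)$ starts at $y$ and ends at $X_1$. Its drift differs from $-\nabla F(X'_t)$ by at most $\frac54\norm{x-y}$. By Girsanov's theorem, the KL divergence of $P(x,\cdot)$ from $P(y,\cdot)$ is at most $\frac{25}{64}\norm{x-y}^2$. Pinsker's inequality finishes the proof.
\end{proof}

\begin{lemma}\label{lem:init}
We have $\rho_0\le e^D\pi$, $\ \pi(\norm{x-\bar x}>R)\le e^{-3D}$, and $\E_\pi\norm{x-\bar x}^4\le CR^4$.
\end{lemma}

\begin{proof}
Smoothness gives $\norm{\nabla F(\bar x)}^2\le\Delta/2$, and so
\[
F(x)\le F(\bar x)+2\norm{\nabla F(\bar x)}^2+\tfrac14\norm{x-\bar x}^2\le F^*+2\Delta+\tfrac14\norm{x-\bar x}^2 .
\]
Let $c_F=\int e^{-F}$ and $c_0=\int e^{-\norm x^2/4}dx$. The differential entropy of $\pi$ is $\E_\pi F+\log c_F$. The covariance of $\pi$ is at most $4\kappa I$, so this entropy is at most that of $\cN(0,4\kappa I)$. Thus $F^*+\log c_F\le\log c_0+\frac d2\log(2e\kappa)$. It follows that $\log(\rho_0/\pi)\le2\Delta+\frac d2\log(2e\kappa)\le D$.

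By~\eqref{eq:herbst} and~\eqref{eq:tail}, the set $\{\norm{x-m_\pi}>8\sqrt{\kappa D}\}$ has $\pi$-measure at most $e^{-3D}$, hence $\rho_0$-measure at most $e^{-2D}$. The set $\{\norm{x-\bar x}>6\sqrt D\}$ has $\rho_0$-measure at most $e^{-3D}$. Some point lies in neither set, so $\norm{m_\pi-\bar x}\le14\sqrt{\kappa D}$. The last two claims now follow from~\eqref{eq:tail}.
\end{proof}

\begin{lemma}\label{lem:smooth}
Let $0<s\le1$, $\gamma_s=\cN(0,s^2I)$ and $w=W_2(\sigma,\pi)\le1$. Then $\KL{\sigma*\gamma_s}\le w^2/(2s^2)+s^2d$.
\end{lemma}

\begin{proof}
By joint convexity, the KL divergence of $\sigma*\gamma_s$ from $\pi*\gamma_s$ is at most $w^2/(2s^2)$. It remains to bound the integral of $\log(\pi*\gamma_s/\pi)$ against $\sigma*\gamma_s$. For $Z\sim\cN(0,I)$,
\[
\log\frac{\pi*\gamma_s}\pi(x)=\log\E e^{F(x)-F(x+sZ)}\le\log\E e^{-s\inner{\nabla F(x)}Z+s^2\norm Z^2/8}\le s^2\Big(\frac d6+\frac23\norm{\nabla F(x)}^2\Big).
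\]
By Lemma~\ref{lem:diff}(a) and smoothness, $\E_{\sigma*\gamma_s}\norm{\nabla F}^2\le3(\frac d4+\frac{w^2}{16}+\frac{s^2d}{16})\le\frac98d$. The integral is thus at most $s^2d$.
\end{proof}

We now prove that $\KL{\hat\rho}\le\varepsilon$. The numbers $D,T,M,R$, and the number $N$ in each call to \Vote, are at most $(\Theta\Lambda)^C$, with $C$ independent of $C_0$. Call a quantity \emph{negligible} if it is at most $(\Theta\Lambda)^Ce^{-\Lambda}$ for such a $C$. Since $2^{-M/2}\le e^{-\Lambda}$, the error $\zeta$ is negligible. We take $C_0$ large enough that $\zeta\le1$.

\paragraph{Step 1: ideal windows.} The inputs of a call to \Vote{} are determined by $x_0$ and the results of earlier calls, and each call uses fresh randomness. Thanks to the clipping, Proposition~\ref{prop:vote} applies after every history. We can therefore couple the algorithm, call by call, with the version in which all windows are ideal. The two agree outside an event of negligible probability. Steps 2 and 3 concern the ideal version.

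\paragraph{Step 2: an exact chain.} Set $z_0=x_0$, and suppose that $z_0,\dots,z_k$ have been built. Condition on these points and on everything that precedes window $k$. Proposition~\ref{prop:window} provides an event $\cG_k$ and a point $\tilde x_{k+1}:=X_1$ of law $P(x_k,\cdot)$. Using fresh randomness, draw $z_{k+1}\sim P(z_k,\cdot)$ maximally coupled with $\tilde x_{k+1}$. Then $(z_k)$ is a Markov chain with kernel $P$ and initial law $\rho_0$. By Lemma~\ref{lem:diff}(c),
\begin{equation}\label{eq:couple}
\Prob\big(z_{k+1}\ne\tilde x_{k+1},\ \norm{x_k-z_k}\le\zeta\big)\le\zeta .
\end{equation}
Let $k'=\tau\lfloor k/\tau\rfloor$ be the time of the last refresh. Let $\mathcal A$ be the event that
\[
\norm{\nabla F(z_k)}\le2\sqrt D\quad\text{and}\quad\norm{z_k-z_{k'}}\le6\sqrt{\tau D}\qquad\text{for all }k<T .
\]
For the stationary chain, Lemma~\ref{lem:diff}(a,b) and~\eqref{eq:tail} bound the probability of $\mathcal A^c$ by $2Te^{-3D}$. Since $\rho_0\le e^D\pi$, our chain satisfies $\Prob(\mathcal A^c)\le2Te^{-2D}$.

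\paragraph{Step 3: the algorithm follows the chain.} Suppose that $\mathcal A$ holds and that $\norm{x_j-z_j}\le\zeta$ for all $j\le k$, where $k<T$. Then $\norm{\nabla F(x_j)}\le3\sqrt D$ for $j\le k$, and $\norm{x_k-x_{k'}}\le8\sqrt{\tau D}$.

At the last refresh, each coordinate of $\sum_ih_i$ was at most $n(3\sqrt D+\frac12)\le q$ in absolute value. So the server recovered the sum exactly, and $\bar h=\frac1n\sum_ih_i$. Next,
\begin{align*}
\nabla F_i(x_k)-h_i+\bar h={}&\nabla F(x_k)+\big[\nabla(F_i-F)(x_k)-\nabla(F_i-F)(x_{k'})\big]\\
&+\big[\nabla F_i(x_{k'})-h_i\big]-\big[\nabla F(x_{k'})-\bar h\big].
\end{align*}
Each of the last two brackets has norm at most $\sqrt d/2$. The total has norm at most $3\sqrt D+8\delta_i\sqrt{\tau D}+\sqrt d\le a_i^0$. Hence~\eqref{eq:hyp} holds in window $k$. If moreover $\cG_k$ holds and $z_{k+1}=\tilde x_{k+1}$, then $\norm{x_{k+1}-z_{k+1}}\le\zeta$.

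Considering the first time at which the distance exceeds $\zeta$, and using~\eqref{eq:couple}, we get
\[
\Prob(\norm{x_T-z_T}>\zeta)\le2Te^{-2D}+T(2e^{-3D}+\zeta).
\]
This is negligible because $D\ge\Lambda$.

\paragraph{Step 4: mixing and smoothing.} By LSI, $\KL{\mathrm{Law}(z_T)}\le e^{-T/(2\kappa)}D\le e^{-2\Lambda}D$. By Pinsker's inequality, the law of $z_T$ is at negligible TV distance from $\pi$.

Combining this with Steps 1 and 3 and Lemma~\ref{lem:init}, we can couple the point $x_T$ of the actual algorithm with $x^*\sim\pi$ as follows. Outside an event of negligible probability $\beta$, we have $\norm{x_T-x^*}\le\zeta$ and $\norm{x^*-\bar x}\le R$.

Let $\sigma$ be the law of $\bar x+\clip_R(x_T-\bar x)$. The projection is $1$-Lipschitz. On the exceptional event we use the Cauchy--Schwarz inequality and the fourth moment in Lemma~\ref{lem:init}. This gives
\[
W_2^2(\sigma,\pi)\le\zeta^2+CR^2\sqrt\beta\le(\Theta\Lambda)^Ce^{-\Lambda/2}.
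\]
For a large enough absolute constant $C_0$, the right side is at most $\Theta^{-2}\le\varepsilon^2/(2d)$. Lemma~\ref{lem:smooth} with $s^2=\varepsilon/(2d)$ gives $\KL{\hat\rho}\le\varepsilon$. \qed

\subsection{Proof of Theorem~\ref{thm}: complexity}

A window and its possible refresh take at most $M+1$ rounds. The total is at most $T(M+1)=\mathcal O(\kappa\Lambda^2)$.

By~\eqref{eq:first}, sweep $0$ has $N=\tO(D(1+\delta^2\tau))$. By~\eqref{eq:later}, each later sweep has $N=\tO(D(1+\delta)^2)$. A refresh or a first sweep ends with a broadcast of $\tO(d)$ bits, and a later sweep ends with a broadcast of $\tO(N)$ bits. In each window, every device evaluates one gradient at $x_k$, and two gradients for each of its votes in the later sweeps. This proves the claims on broadcasts and gradients.

A refresh uploads $\tO(nd)$ bits, and a sweep uploads $16\Lambda N$ bits in expectation. The expected total is
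\[
\tO\big(\lceil T/\tau\rceil\,nd+TD(1+\delta)^2+TD\delta^2\tau\big).
\]
The choice of $\tau$ gives $\lceil T/\tau\rceil\le1+T\delta\sqrt{D/(nd)}$ and $\delta^2\tau\le\delta^2+\delta\sqrt{nd/D}$. So the total is $\tO(nd+TD(1+\delta)^2+T\delta\sqrt{ndD})$. This is the stated bound, because $T=\tO(\kappa)$ and $\kappa\varrho=\delta/\mu$. Finally, $\varrho\le\sqrt n$ implies $(1+\varrho)^2\le2+2\varrho\sqrt n$, which gives~\eqref{eq:perdevice}. \qed

\subsection{Proofs of Corollary~\ref{cor:band} and Remark~\ref{rk:start}}

\paragraph{Corollary~\ref{cor:band}.} Before rescaling, replace $L$ with $L+\delta/\sqrt n$. Then $\varrho\le\sqrt n$, and the condition number becomes $\kappa'=\kappa+\delta/(\mu\sqrt n)$. Let $b=\lceil d/(1+\omega)\rceil$. A round whose longest upload has $l$ bits takes at most $1+l/b$ iterations.

In a refresh, all uploads have the same length. Since the $\delta_i$ are equal, the lengths in a sweep are Poisson variables with a common mean $\lambda$. By Jensen's inequality, their maximum has expectation at most $\log(ne^{(e-1)\lambda})\le2\lambda+\log n$. Summing over the rounds and using~\eqref{eq:perdevice}, we get
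\[
K=\tO\Big(\kappa'+\frac db\Big(1+\frac{\kappa'}n+\frac\delta{\mu\sqrt n}\Big)\Big).
\]
The claim follows from $d/b\le1+\omega$. \qed

\paragraph{Remark~\ref{rk:start}.} Fix $x$, and let $\sigma=\cN(x,4I)$. Smoothness gives $\E_\sigma F\ge F(x)-d/2$ and $\int e^{-F}\ge e^{-F^*}\int e^{-\norm y^2/8}dy$. Hence $\KL\sigma\ge F(x)-F^*-d$. For $Z\sim\cN(0,I)$ we also have
\[
J_\pi(\sigma)=\E\norm{\nabla F(x+2Z)-Z/2}^2\le2\norm{\nabla F(x)}^2+2d .
\]
By LSI, $F(x)-F^*\le4\kappa\norm{\nabla F(x)}^2+5\kappa d$.

A refresh at $x$ that recovers the sum exactly gives $\norm{\bar h-\nabla F(x)}^2\le d/4$. The step $x^+=x-4\bar h$ then satisfies
\[
F(x^+)-F^*\le F(x)-F^*-2\norm{\nabla F(x)}^2+\frac d2\le\Big(1-\frac1{2\kappa}\Big)(F(x)-F^*)+3d .
\]
Iterate this step from $\bar x$, with $q=\lceil4n\sqrt{\Delta+6\kappa d}\rceil$. Since $\norm{\nabla F}^2\le(F-F^*)/2$, induction shows that the gap stays at most $\Delta+6\kappa d$ and that every sum is recovered exactly. After $\lceil2\kappa\log(1+\Delta)\rceil$ steps, the gap is at most $7\kappa d$. This phase takes $\tO((1+\omega)\kappa)$ iterations.

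Now apply Theorem~\ref{thm} with $D=\tO(\kappa d)$ and $\delta_i=2L$. The upload per device is $\tO(d+\kappa^2d/n+\kappa^{3/2}d/\sqrt n)$, which is $\tO(d(\kappa+\kappa^2/n))$. The argument for Corollary~\ref{cor:band} turns this into the stated number of iterations. \qed

\end{document}
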